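# A RANDOM-WALK PROOF OF THE EXACT SAMPLE COMPLEXITY OF LLM ENSEMBLE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When every model is scored on every sampled task, identifying the best fixed-size ensemble with error probability $\delta$ takes asymptotically $\log(1/\delta)/\Gamma(P)$ tasks, where $\Gamma(P)$ is an explicit function of disagreement probabilities. This is the main theorem of Anonymous (2026). We give a short, self-contained proof of the whole theorem, for the same stopping rule and threshold. Each rival ensemble is assigned a random walk. Wald's first identity for the slowest walk gives the lower bound, Markov's inequality gives correctness, and Wald's second identity gives the upper bound. The proof needs no KL projection, method of types, uniform continuity, or tail estimate for the stopping time. It also bounds the expected number of tasks explicitly at every confidence level.

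## 1 INTRODUCTION

Suppose two ensembles answer the same questions, and a gambler stakes a fixed fraction of her capital on the first. She wins the stake when only the first succeeds, loses it when only the second succeeds, and keeps it otherwise. Her log-capital is a random walk. At the best fraction, its drift is the information rate that Anonymous (2026), henceforth *the source paper*, obtains by a KL projection.

Theorem 3.3 of the source paper shows that the smallest such rate determines the cost of identifying the best ensemble. Its proof follows the empirical distribution of the entire success vector. We ask: *can the theorem be read directly from the gambler's random walks?*

**Our contributions.** We show that it can (Section 3). The main simplification concerns the expected stopping time. The usual argument shows that the statistic is close to its limit with high probability, locates a deterministic crossing time, sums the tail probabilities beyond it, and sends a slack parameter to zero. We use one observation instead: just before the rule stops, some walk is still below the threshold. Taking expectations gives

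$$\Gamma(P)\,\mathbb E[\tau_\delta]\le \log(1/\delta)+K\sqrt{\mathbb E[\tau_\delta]}$$

with $K$ independent of $\delta$, and it remains to solve a quadratic inequality. The same bets give short proofs of the lower bound and of correctness. The source paper's pairwise and greedy-step theorems then follow in a few lines (Section 4).

**Related Work.** The ingredients below are known, and our contribution is the proof assembled from them. Appendix A compares it with the other available routes.

*Statistical identification.* The theorem and the stopping rule belong to the source paper, which builds on the model of Neoh et al. (2026) and the likelihood-ratio rule of Chernoff (1959). Our lower bound is a change of measure in the tradition of Wald (1947) and Kaufmann et al. (2016), written with the Jensen step behind the variational formula of Donsker & Varadhan (1975). Breaking ties by mixing in unit vectors is adapted from the source paper's proof of its Theorem 4.1.

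*Testing by betting.* The optimal fraction is due to Kelly (1956), and Lemma 3.1 is an elementary case of the duality of Honda & Takemura (2010). Larsson et al. (2025) show in general that dividing the true law by the optimal payoff gives the closest alternative. Waudby-Smith et al. (2025) bound rejection times by comparison with the best fixed bet. Khosravi & Huo (2026) use these paired bets to compare models and record the same optimal fraction.

*Stopped random walks.* Hoeffding (1960) used Wald's second identity to control the larger of two stopped log-likelihood ratios, in order to prove lower bounds. We apply that device to an upper bound. Treating a concave boundary by Wald's identity and Jensen's inequality is also classical (Robbins, 1970).

## 2 PRELIMINARIES

**Ensembles.** Let $\mathcal S_k$ be the family of $k$-subsets of $\{1,\dots,m\}$, and let $M:=\binom mk$. We take $1\le k<m$, since otherwise there is only one ensemble. For $x\in\{0,1\}^m$, put $U(x,S):=\max_{c\in S}x_c$. The *coverage* of $S$ under a law $R$ on $\{0,1\}^m$ is $v_R(S):=\mathbb E_R[U(X,S)]$. Logarithms are natural, with $\log0=-\infty$ and $0\log0=0$. We write $\mathrm{kl}(a,b):=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$.

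**Exclusive information.** For $a,b\ge0$, define

$$J(a,b):=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}\quad\text{if }a>b,\qquad J(a,b):=0\quad\text{otherwise}.$$

Note that $J(na,nb)=nJ(a,b)$. Let $I^R_{\rm cov}(A,B):=J(p_{10},p_{01})$, where $p_{ij}$ is the $R$-probability that $(U(X,A),U(X,B))=(i,j)$. Since $p_{10}-p_{01}=v_R(A)-v_R(B)$, a positive value of $I^R_{\rm cov}(A,B)$ forces $v_R(A)>v_R(B)$.

When $v_P$ has a unique maximizer $S^*\in\mathcal S_k$, we call the other ensembles *rivals* and set

$$\Gamma=\Gamma(P):=\min_{S\ne S^*}I^P_{\rm cov}(S^*,S).$$

**Identification rules.** A rule observes i.i.d. vectors $X_1,X_2,\ldots\sim P$, may use an independent random seed, and returns an ensemble at a stopping time $\tau$. It is *$\delta$-correct* if, under every law with a unique optimal ensemble, it stops and returns that ensemble with probability at least $1-\delta$.

**The stopping rule.** Let $\widehat P_n$ be the empirical law, and let $\widehat S_n$ maximize $v_{\widehat P_n}$, with ties broken deterministically. Put $\widehat\Gamma_n:=\min_{S\ne\widehat S_n}I^{\widehat P_n}_{\rm cov}(\widehat S_n,S)$. The source paper's rule returns $\widehat S_{\tau_\delta}$, where

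$$\tau_\delta:=\inf\{n\ge1:n\widehat\Gamma_n\ge\beta(n,\delta)\},\qquad \beta(n,\delta):=\log\frac{\pi^2n^2(M-1)(n+1)^4}{6\delta}.$$

For $\delta\in(0,1)$, this threshold is positive and increasing in $n$.

## 3 ENSEMBLE IDENTIFICATION THROUGH RANDOM WALKS

We first place a random walk below the evidence against each rival (Section 3.1). We then use these walks to obtain the exact sample complexity (Section 3.2).

### 3.1 ONE RANDOM WALK FOR EACH RIVAL

The following formula says that $J$ is the log-return of the best fixed bet.

**Lemma 3.1.** *For $a,b\ge0$,*

$$J(a,b)=\max_{0\le\lambda\le1}\big[a\log(1+\lambda)+b\log(1-\lambda)\big].$$

*If $a>b$, the maximum is positive and is attained at $\lambda=(a-b)/(a+b)$.*

*Proof sketch.* Differentiate in $\lambda$; see Appendix B.1.

Suppose $P$ has a unique optimum $S^*$. For a rival $S$, let $Z_S(x):=U(x,S^*)-U(x,S)\in\{-1,0,1\}$. Then $p_S:=P(Z_S=1)$ exceeds $q_S:=P(Z_S=-1)$. Define

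$$w_S(x):=1+\frac{p_S-q_S}{p_S+q_S}\,Z_S(x),\qquad L_n^S:=\sum_{i=1}^n\log w_S(X_i).$$

On the support of $P$ we have $0<w_S\le2$, because the fraction equals $1$ only when $q_S=0$. Thus $L^S$ is a random walk with bounded steps, each at most $\log2$. By Lemma 3.1, its drift is

$$I_S:=I^P_{\rm cov}(S^*,S)\ge\Gamma>0.$$

In particular, the source paper's hypothesis $\Gamma(P)>0$ follows from uniqueness. Applying Lemma 3.1 to the observed counts of $Z_S=1$ and $Z_S=-1$ gives

$$n\,I^{\widehat P_n}_{\rm cov}(S^*,S)\ge L_n^S. \tag{1}$$

### 3.2 EXACT ASYMPTOTIC SAMPLE COMPLEXITY

The next result is Theorem 3.3 of the source paper, with the additional bound (2). To state it, put

$$V:=\sum_{S\ne S^*}\operatorname{Var}_P(\log w_S),\qquad K:=6+\log(4M)+\sqrt V.$$

**Theorem 3.1.** *Suppose $P$ has a unique optimal size-$k$ ensemble. For $\delta\in(0,1/2)$, every $\delta$-correct rule satisfies*

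$$\mathbb E_P[\tau]\ge \mathrm{kl}(1-\delta,\delta)/\Gamma(P).$$

*For $\delta\in(0,1)$, the rule $(\tau_\delta,\widehat S_{\tau_\delta})$ is $\delta$-correct and satisfies*

$$\mathbb E_P[\tau_\delta]\le\left(\sqrt{\frac{\log(1/\delta)}{\Gamma(P)}}+\frac K{\Gamma(P)}\right)^2. \tag{2}$$

*Consequently, $\lim_{\delta\downarrow0}\mathbb E_P[\tau_\delta]/\log(1/\delta)=1/\Gamma(P)$.*

*Proof sketch.* Dividing $P$ by $w_S$ makes $S$ tie with $S^*$, so a correct rule must wait until $L^S$ has expectation at least $\mathrm{kl}(1-\delta,\delta)$. An error at time $n$ requires one of at most $(M-1)n^2$ unfavorable bets to multiply its capital by $e^{\beta(n,\delta)}$. Finally, by (1), the rule has stopped once all walks are above the threshold, and their fluctuations at the stopping time are of order $\sqrt{\mathbb E_P[\tau_\delta]}$. Appendix B.3 contains the complete proof.

## 4 PAIRWISE COMPARISON AND GREEDY SELECTION

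The source paper proves its pairwise result (Theorem 3.2 there) on the way to the main theorem. Here it is a by-product of the proof.

**Proposition 4.1.** *Let $A,B\in\mathcal S_k$ satisfy $v_P(A)>v_P(B)$, and let $\mathcal Q:=\{Q:v_Q(A)\le v_Q(B)\}$. Then $\min_{Q\in\mathcal Q}D_{\rm KL}(P\|Q)=I^P_{\rm cov}(A,B)$. Suppose a sequential test of whether $A$ is better than $B$ errs with probability at most $\alpha$ on $\mathcal Q$ and at most $\alpha'$ at $P$, where $\alpha,\alpha'>0$ and $\alpha+\alpha'<1$. Then $\mathbb E_P[\tau]\ge\mathrm{kl}(1-\alpha',\alpha)/I^P_{\rm cov}(A,B)$.*

*Proof sketch.* The minimizer is the tied law from the proof of Theorem 3.1, and both claims follow from Jensen's inequality. See Appendix C.

The greedy-step result (Theorem 4.1 there) is the case $k=1$ of Theorem 3.1. Take the $r\ge2$ active candidates as the models, and let $P$ be the law of their outcomes on tasks missed by the current ensemble. Every law on $\{0,1\}^r$ can arise this way, so the lower bound applies. The greedy step uses the threshold $\beta(n,\delta/r)$, so it is the rule $\tau_{\delta/r}$. It is therefore $\delta$-correct and uses $(1+o(1))\log(1/\delta)/\Gamma(P)$ accepted tasks in expectation.

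## 5 CONCLUSIONS AND FUTURE WORK

The exact sample complexity of ensemble identification follows from a one-variable maximization, the inequalities of Markov and Jensen, and the first two moments of stopped random walks. The argument bounds the excess over $\log(1/\delta)/\Gamma(P)$ by $O(\sqrt{\log(1/\delta)})$ for fixed $P$. We have not optimized $K$. It sums variances over all rivals, and a bound that discounts clearly inferior ensembles would be more useful for large pools.

## A ADDITIONAL RELATED WORK

### A.1 The original proof

The only earlier proof of this exact theorem that we know is in Appendices B.2–B.4 of the source paper. The two proofs compare as follows.

| Step | Source paper | This proof |
|---|---|---|
| Alternative law | Four-cell KL projection and KL chain rule | Divide $P$ by $w_S$ |
| Removing ties | Two perturbations, a measure-zero argument, continuity of KL | One explicit mixture |
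| Lower bound | Stopped change-of-measure lemma (Wald's identity, log-sum inequality, monotonicity of kl) | Wald's first identity and Jensen's inequality |
| Correctness | KL projection and method of types | Markov's inequality |
| Stopping time | Uniform continuity, crossing-time analysis, Sanov's and Pinsker's inequalities, tail sum, slack parameter | Wald's second identity and a quadratic inequality |

The lower bound is still a change of measure, and correctness is still a union bound, so those parts are shortened. The stopping-time argument is replaced.

### A.2 Other routes to the stopping-time bound

Garivier & Kaufmann (2016) use the same pattern of continuity and concentration as the source paper. Analyses based on betting or on the dual form of the statistic can avoid the continuity step, but they work through concentration bounds or tail sums (Waudby-Smith et al., 2025; Agrawal et al., 2026; Sandoval et al., 2026). These papers treat much broader models. Adapting their approach here would still require an estimate of $\Pr[\tau_\delta>n]$, which our proof does without.

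The closest counterpart of (2) that we know is the lemma in Appendix A.2 of Song & Fellouris (2016). It bounds the expected time until several dependent walks simultaneously exceed constant thresholds. Our threshold grows with $n$, and we prove the bound we need directly.

Jain et al. (2021) obtain asymptotic optimality for mode estimation, which is the case where $k=1$ and exactly one model succeeds on each task. Degenne & Serré (2026) determine optimal identification rates in great generality, deriving the lower bound from a Wald inequality for e-variables. Both upper bounds concern procedures other than $\tau_\delta$.

## B OMITTED PROOFS FOR SECTION 3

### B.1 Proof of Lemma 3.1

*Proof.* On $[0,1)$, the derivative of the bracket is $\big(a-b-\lambda(a+b)\big)/(1-\lambda^2)$. If $a\le b$, the maximum is therefore $0$, at $\lambda=0$. If $a>b$, the bracket increases strictly from $0$ up to $\lambda=(a-b)/(a+b)$ and decreases afterwards. At that point $1+\lambda=2a/(a+b)$ and $1-\lambda=2b/(a+b)$, so its value is $J(a,b)$. □

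### B.2 Wald's identities

We include the standard proof in the form needed here.

**Lemma B.1.** *Let $S$ be a rival and $\sigma$ a stopping time with $\mathbb E_P[\sigma]<\infty$. Then $L^S_\sigma$ is integrable and $\mathbb E_P[L^S_\sigma]=I_S\,\mathbb E_P[\sigma]$. If $\sigma$ is bounded, then also*

$$\mathbb E_P\big[(L^S_\sigma-\sigma I_S)^2\big]=\operatorname{Var}_P(\log w_S)\,\mathbb E_P[\sigma].$$

*Proof.* Write $L^S_\sigma-\sigma I_S=\sum_{i\ge1}\mathbf 1\{\sigma\ge i\}Y_i$, where $Y_i:=\log w_S(X_i)-I_S$. The series converges in $L^1$, since the $Y_i$ are uniformly bounded and $\sum_i\Pr_P[\sigma\ge i]=\mathbb E_P[\sigma]$. Each $Y_i$ is centered and independent of $(\mathbf 1\{\sigma\ge i\},Y_1,\dots,Y_{i-1})$. Hence the summands are centered and pairwise orthogonal, and the $i$-th has second moment $\operatorname{Var}_P(\log w_S)\Pr_P[\sigma\ge i]$. Summing over $i$ gives both identities. □

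### B.3 Proof of Theorem 3.1

*Proof.* **Lower bound.** Fix a $\delta$-correct rule, and assume $\mathbb E_P[\tau]<\infty$, since otherwise the bound holds trivially. Choose a rival $S$ with $I_S=\Gamma$, and drop the index $S$ from $Z,p,q,w,L$.

Set $Q(x):=P(x)/w(x)$ on the support of $P$. This gives mass $1-p-q$ to $\{Z=0\}$ and mass $(p+q)/2$ to $\{Z=1\}$. If $q>0$, it also gives mass $(p+q)/2$ to $\{Z=-1\}$. If $q=0$, put that mass on the indicator vector of $S\setminus S^*$, where $Z=-1$. In both cases $Q$ is a probability law with $v_Q(S)=v_Q(S^*)$. Hence some $B\ne S^*$ maximizes $v_Q$.

Let $R$ be uniform on the unit vectors $e_c$ with $c\in B$. Then $v_R(T)=|T\cap B|/k$ is maximized over $\mathcal S_k$ only at $B$. So $B$ is the unique optimum of $Q_\eta:=(1-\eta)Q+\eta R$ for every $\eta\in(0,1)$.

Let $\gamma:=(1-\delta)/\delta>1$. Put $f:=\gamma$ if the rule stops and returns $S^*$, and $f:=1/\gamma$ otherwise. Correctness under $P$ and under $Q_\eta$ gives

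$$\mathbb E_P[\log f]\ge(1-2\delta)\log\gamma=\mathrm{kl}(1-\delta,\delta),\qquad \mathbb E_{Q_\eta}[f]\le\delta\gamma+\frac{1-\delta}\gamma=1.$$

A sequence $x_1,\dots,x_n$ of points in the support of $P$ is at least $(1-\eta)^ne^{-L_n}$ times as likely under $Q_\eta$ as under $P$. Fix the seed, sum over the sequences at whose last term the rule stops, and average over the seed. This yields

$$\mathbb E_P\big[f\,(1-\eta)^\tau e^{-L_\tau}\big]\le\mathbb E_{Q_\eta}[f]\le1. \tag{3}$$

Let $\eta\downarrow0$, using monotone convergence. Jensen's inequality and Lemma B.1 then give

$$0\ge\log\mathbb E_P\big[fe^{-L_\tau}\big]\ge\mathbb E_P[\log f]-\mathbb E_P[L_\tau]\ge\mathrm{kl}(1-\delta,\delta)-\Gamma\,\mathbb E_P[\tau]. \tag{4}$$

**$\delta$-correctness.** Suppose the rule $\tau_\delta$ stops at time $n$ and returns a rival $S$. Let $a$ and $b$ count the indices $i\le n$ with $Z_S(X_i)=-1$ and $Z_S(X_i)=1$, respectively. Then $J(a,b)=nI^{\widehat P_n}_{\rm cov}(S,S^*)\ge\beta(n,\delta)>0$, so $a>b$. By Lemma 3.1,

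$$\prod_{i=1}^n\big(1-\lambda Z_S(X_i)\big)\ge e^{\beta(n,\delta)}$$

for $\lambda=(a-b)/(a+b)$. This $\lambda$ is one of the at most $n^2$ fractions $j/j'$ with $1\le j\le j'\le n$.

For each fixed $S$ and $\lambda\in[0,1]$, the product is nonnegative and has mean $(1-\lambda(p_S-q_S))^n\le1$. By Markov's inequality and a union bound over $n$, $S$ and $\lambda$, the probability of returning a rival is at most

$$\sum_{n\ge1}(M-1)\,n^2e^{-\beta(n,\delta)}=\frac{6\delta}{\pi^2}\sum_{n\ge1}\frac1{(n+1)^4}\le\delta.$$

The rule stops almost surely by (2), which we prove next.

**Expected stopping time.** If $n\ge1$ and $L^S_n\ge\beta(n,\delta)$ for every rival $S$, then $\tau_\delta\le n$. Indeed, (1) makes every $I^{\widehat P_n}_{\rm cov}(S^*,S)$ positive, so $\widehat S_n=S^*$, and then (1) gives $n\widehat\Gamma_n\ge\beta(n,\delta)$.

Fix an integer $N\ge1$, and let $\sigma:=\min(\tau_\delta,N)$ and $t:=\mathbb E_P[\sigma]$. The rule has not stopped by time $\sigma-1$, so some rival $S$, depending on the sample, has $L^S_{\sigma-1}\le\beta(\sigma,\delta)$. This also holds when $\sigma=1$, since $L^S_0=0$. One more step adds at most $\log2$. Therefore

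$$\Gamma\sigma\le L^S_\sigma+(\sigma I_S-L^S_\sigma)\le\beta(\sigma,\delta)+\log2+\Big(\sum_{T\ne S^*}(L^T_\sigma-\sigma I_T)^2\Big)^{1/2}. \tag{5}$$

The right side no longer involves the choice of $S$, and the sum in it has expectation $Vt$ by Lemma B.1. Also, $\log(n+1)\le\sqrt n$ and $\pi^2/3<4$ give

$$\beta(n,\delta)+\log2\le\log(1/\delta)+\big(6+\log(4M)\big)\sqrt n.$$

Taking expectations in (5) and using concavity of the square root, we obtain

$$\Gamma t\le\log(1/\delta)+K\sqrt t.$$

Since $t$ is finite, solving this quadratic inequality gives $\sqrt t\le\sqrt{\log(1/\delta)/\Gamma}+K/\Gamma$. Letting $N\to\infty$ proves (2) by monotone convergence.

Finally, $K$ does not depend on $\delta$, and $\mathrm{kl}(1-\delta,\delta)/\log(1/\delta)\to1$ as $\delta\downarrow0$. The lower bound and (2) together give $\mathbb E_P[\tau_\delta]/\log(1/\delta)\to1/\Gamma$. □

## C OMITTED PROOFS FOR SECTION 4

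*Proof of Proposition 4.1.* Construct $Z,w,L,Q$ as above, with $(A,B)$ in place of $(S^*,S)$. These constructions and Lemma B.1 use only $v_P(A)>v_P(B)$. The law $Q$ keeps the two agreement probabilities and equalizes the two exclusive ones, as in the source paper's projection. It lies in $\mathcal Q$, and $D_{\rm KL}(P\|Q)=\mathbb E_P[\log w]=I^P_{\rm cov}(A,B)$.

Every $Q'\in\mathcal Q$ has $\mathbb E_{Q'}[Z]\le0$, and hence $\mathbb E_{Q'}[w]\le1$. If $D_{\rm KL}(P\|Q')$ is finite, Jensen's inequality and $w\ge0$ give

$$I^P_{\rm cov}(A,B)-D_{\rm KL}(P\|Q')=\mathbb E_P\Big[\log\frac{wQ'}P\Big]\le\log\mathbb E_{Q'}[w]\le0.$$

For the sequential bound, assume $\mathbb E_P[\tau]<\infty$. Put $f:=(1-\alpha')/\alpha>1$ if the test declares $A$ better, and $f:=\alpha'/(1-\alpha)<1$ otherwise. The error guarantees give $\mathbb E_Q[f]\le1$ and $\mathbb E_P[\log f]\ge\mathrm{kl}(1-\alpha',\alpha)$. Thus (3) holds with $\eta=0$, and the computation in (4) yields $I^P_{\rm cov}(A,B)\,\mathbb E_P[\tau]\ge\mathrm{kl}(1-\alpha',\alpha)$. □
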